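\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{Byzantine Fault-Tolerant Min-Max Optimization\\ under a Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much Byzantine agents can slow down the global search for a min-max
point. There are $n$ non-convex cost functions on $[0,1]^d$, up to $f$ of them
faulty. The non-faulty costs have H\"older smoothness $\beta$, and their maximum
grows at least as the $p$-th power of the distance from its minimizer. The goal is
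a point where all but $f$ non-faulty costs are at most the optimal value plus
$\eps$.

If $p\le\min\{\beta,2\}$, then $O(\log(1/\eps))$ rounds of queries suffice,
independently of $n$. Otherwise, for $f\ge1$, the optimal number of rounds in the
worst case over $n$ is $\Theta(\eps^{-a})$, where
\[
 a=\frac d\beta-\frac{d}{\max\{p,\beta\}}\left(\frac{\min\{\beta,2\}}{p}\right)^{f}.
\]
For Lipschitz costs, $f$ faults thus have the effect of changing $p$ to $p^{f+1}$.
For smoother costs, one fault can turn a logarithmic complexity into a polynomial
one. When $\beta\le2$ and $p>\beta$, we determine the complexity for every $n$ up to
a constant factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Each of $n$ agents holds a cost function $Q_i$ on $X=[0,1]^d$, not necessarily
convex. At most $f$ agents are Byzantine, where $n\ge2f+1$, and the others form an
unknown set $\HH\subseteq[n]$. Let $h_k(x)$ be the $k$-th largest of the values
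$Q_i(x)$, $i\in\HH$. A trusted server would like to attain
\begin{align}
 v^*=\min_{x\in X}h_1(x)=\min_{x\in X}\max_{i\in\HH}Q_i(x).
\end{align}
Liu and Vaidya~\cite{LV} introduced this problem, with the example of choosing a
meeting place when some participants lie about their travel times. They showed that
the server can bring all but $f$ of the non-faulty costs down to $v^*$, and that it
cannot certify a comparable bound for more of them. Accordingly, we call a point
$\widehat x$ \emph{$\eps$-accurate} if
\begin{align}
 h_{f+1}(\widehat x)\le v^*+\eps.
\end{align}

In one \emph{round}, the server announces a point and every agent reports a cost.
The distributed algorithm in~\cite{LV} runs the global optimization method
DIRECT~\cite{JPS} on the $(f+1)$-th largest report. Its error bound is proportional
to the diameter of the largest remaining rectangle, so the bound reaches $\eps$ only
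after $\Omega(\eps^{-d})$ rounds, as for a uniform grid. However, the reason to use
an adaptive method is that it beats the grid when the near-optimal region is small.
For example, suppose that the costs are Lipschitz and that $h_1$ grows quadratically
away from its minimizer. Without faults, $O(\eps^{-d/2})$ rounds are then
enough~\cite{Per,Munos}. How much of this advantage survives $f$ Byzantine agents?

The server could run a fault-free search for every possible faulty set, at a cost
factor of $\binom nf$. We show that it can do much better when $n$ is large, but
that in general each fault worsens the exponent.

\paragraph{Contributions of this paper}
Let the non-faulty costs have smoothness $\beta$, where $\beta=1$ means Lipschitz,
and let $h_1$ have growth exponent $p$. Both notions are defined in
Section~\ref{sec:alg}. Put
\begin{align}
 \gamma=\min\{\beta,2\},\quad \theta=\min\{1,\gamma/p\},\quad q=\max\{p,\beta\},
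 \quad a_f=d\left(\frac1\beta-\frac{\theta^f}{q}\right).
 \label{eq:param}
\end{align}
Section~\ref{sec:alg} gives a deterministic algorithm that uses $O(\eps^{-a_f})$
rounds if $a_f>0$, and $O(\log(1/\eps))$ rounds if $a_f=0$. The constants do not
depend on $n$. Section~\ref{sec:lower} shows that for $f\ge1$ and large $n$, no
randomized algorithm improves the first bound by more than a constant factor. Some
cases are listed below.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Smoothness and growth & $f=0$ & $f\ge1$, worst case over $n$\\
\hline
$\beta=p=1$, or $\beta=p=2$ & $O(\log(1/\eps))$ & $O(\log(1/\eps))$\\
$\beta=1$, $p=2$ & $O(\eps^{-d/2})$ & $\Theta(\eps^{-d(1-2^{-f-1})})$\\
$\beta=p=4$ & $O(\log(1/\eps))$ & $\Theta(\eps^{-(d/4)(1-2^{-f})})$\\
\hline
\end{tabular}
\end{center}
For $f\ge1$, $\beta\le2$ and $p>\beta$, we show that the optimal number of rounds
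for \emph{every} $n\ge2f+1$ is of order
\begin{align}
 T_n(\eps)=\eps^{-d/\beta}\min_{0\le k\le f}\left(n^k\eps^{d/p}\right)^{\theta^{f-k}}.
 \label{eq:Tn}
\end{align}
Section~\ref{sec:rank} shows that methods which see only the $(f+1)$-th largest
report, as in~\cite{LV}, need $\Omega(\eps^{-d/\beta})$ rounds even on a class where
ours needs $O(\log(1/\eps))$. Section~\ref{sec:ext} treats unknown parameters and
multiple minimizers.

\section{Related work}
\label{sec:related}

The closest work is that of Liu and Vaidya~\cite{LV}, from which we take the model
and the notion of accuracy. It does not bound the number of rounds from below or
exploit growth. Other work on Byzantine optimization concerns sums of
costs~\cite{SV}, or a saddle-point objective common to all agents~\cite{AMPH}.

For a single Lipschitz function, rates that depend on the size of the near-optimal
sets were obtained by Perevozchikov~\cite{Per} and Munos~\cite{Munos}. Bubeck et
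al.~\cite{BMSS} treat noisy evaluations, and Bachoc et al.~\cite{BCG} characterize
the cost of certifying the answer. Wang et al.~\cite{WBS} combine local polynomial
models with elimination for noisy H\"older functions. We borrow hierarchical
elimination, local models and the hidden-bump lower bound argument from this
literature. All of it assumes that the source of the evaluations can be trusted.

Kang et al.~\cite{KHL} study Lipschitz bandits in which the total amount of
corruption is bounded, whereas a Byzantine agent may lie by any amount in every
round. Li et al.~\cite{LSHL} study federated hierarchical search for the average of
the objectives of non-faulty clients.

Minimizing the $k$-th largest of several functions is known as order-value
optimization~\cite{ADM}. For explicitly given affine functions it is linear
programming with violated constraints~\cite{Mat,Chan}. Our branching on a small
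infeasible subsystem follows the basis enumeration of Matou\v{s}ek~\cite{Mat}.
Pairing a candidate answer with the lies that it would imply is familiar from search
with errors~\cite{RMKWS}. What we add is a way to prune and count such pairs across
scales, and a construction showing that the count is optimal.

\section{A fault-tolerant search algorithm and its round complexity}
\label{sec:alg}

We write $\norm{\cdot}$ for the maximum norm, $\dist$ for the smallest distance
between two sets in that norm, and $\norm{\cdot}_2$ for the Euclidean norm. Let
$\beta,L,p,\mu>0$ and $m=\lceil\beta\rceil-1$. A $C^m$ function is
\emph{$(\beta,L)$-smooth} if its partial derivatives of orders $1,\dots,m$ are bounded
in absolute value by $L$, and each partial derivative $g$ of order $m$ satisfies
$|g(x)-g(y)|\le L\norm{x-y}^{\beta-m}$. For $m=0$, $g$ is the function itself. We
make two assumptions.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
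\item For each $i\in\HH$, the function $Q_i$ is $(\beta,L)$-smooth on $X$.
\item Some minimizer $x^*$ of $h_1$ satisfies $h_1(x)\ge v^*+\mu\norm{x-x^*}^p$ for
all $x\in X$.
\end{enumerate}
Throughout, $0<\eps\le1/2$. Constants in asymptotic notation may depend on
$d,f,\beta,L,p,\mu$, but not on $n$, $\eps$ or the costs. We count rounds, and not
the server's local computation.

When $x$ is queried, each non-faulty agent $i$ reports $Q_i(x)$. The agents in
$F=[n]\setminus\HH$ may report anything, adaptively and inconsistently. A missing
report counts as $0$. The \emph{score} of a round is its $(f+1)$-th largest report.
As noted in~\cite{LV}, the score lies between $h_{f+1}(x)$ and $h_1(x)$. It therefore
suffices to find a point with score at most $v^*+\eps$.

\medskip\noindent\textbf{Local models.}
The \emph{cells of depth $j$} are the $3^{dj}$ closed cubes of side $3^{-j}$ that
tile $X$. Let $j^\circ=\lceil\gamma j/\beta\rceil\le j$. In stage $j$, the algorithm
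samples cells of depth $j^\circ$ and builds affine models on cells of depth $j$.

To \emph{sample} a cell $D$, divide it into $(m+1)^d$ equal cubes and query their
centers. Let $I_D$ denote interpolation at these points by a polynomial of degree at
most $m$ in each variable. For a cell $B\subseteq D$, let $J_B$ denote affine
interpolation at one vertex of $B$ and its $d$ neighbors. When $B$ has depth $j$ and
$D$ has depth $j^\circ$, let $\ell_{i,B}$ be the result of applying $J_BI_D$ to the
reports of agent $i$.

\begin{lemma}
\label{lem:model}
There is a constant $C=C(d,\beta)$ such that, with $t_j=CL\,3^{-\gamma j}$, we have
$|Q_i-\ell_{i,B}|\le t_j$ on $B$ for every $i\in\HH$.
\end{lemma}
\begin{proof}
By Taylor's theorem, $Q_i$ is within $C'L\,3^{-\beta j^\circ}\le C'L\,3^{-\gamma j}$
of a polynomial of degree at most $m$ on $D$. It is also within $C'L\,3^{-\gamma j}$
of an affine function on $B$. Here $C'=C'(d,\beta)$. The operators $I_D$ and $J_B$
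reproduce these two functions, respectively. By scaling, their norms with respect to
the supremum norm depend only on $d$ and $m$. The lemma follows from
$Q_i-\ell_{i,B}=(Q_i-J_BQ_i)+J_B(Q_i-I_DQ_i)$.
\end{proof}

\noindent\textbf{The algorithm.}
Algorithm~\ref{alg} maintains lists $\PP_j$ of \emph{pairs} $(B,S)$, with
repetitions allowed. Here $B$ is a cell of depth $j$, and the \emph{label} $S$ is a
set of at most $f$ agents. We call the pair \emph{true} if $x^*\in B$ and
$S\subseteq F$. Put $R_j=(4t_j/\mu)^{1/p}$.

\begin{algorithm}[ht]
\caption{Search over labeled cells}
\label{alg}
\textbf{Input:} $n,f,\beta,L,p,\mu,\eps$. In stage $j=0,1,2,\dots$:
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*,rightmargin=2em,itemsep=2pt]
\item If $j=0$, the only candidate is $(X,\varnothing)$. Otherwise, each
$(B,S)\in\PP_{j-1}$ yields the $3^d$ candidates $(B',S)$ with $B'\subset B$ of
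depth $j$.
\item Sample each cell of depth $j^\circ$ that contains the cell of a candidate.
Compute $\ell_{i,B}$ for every agent $i$ and every candidate cell $B$.
\item Set $E=\varnothing$ and repeat the following $f+1$ times. Choose a candidate
cell $B$ and a point $x\in B$ minimizing the $(f+1)$-th largest of the $n$ values
$\ell_{i,B}(x)$, where the values with $i\in E$ are read as $+\infty$. Query $x$, and
add to $E$ each agent $i$ whose report exceeds $\ell_{i,B}(x)+t_j$.

Afterwards, let $U_j$ be the lowest score of all rounds so far.
\item Call a candidate $(B,S)$ \emph{feasible} if the inequalities
$\ell_{i,B}(x)\le U_j+t_j$, $i\notin S$, have a common solution in $B$. While there
is an infeasible candidate $(B,S)$, choose a set $A\subseteq[n]\setminus S$ of at
most $d+1$ agents whose inequalities have no common solution in $B$. Delete $(B,S)$
and, if $|S|<f$, add the candidates $(B,S\cup\{i\})$ for $i\in A$.
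\item \emph{Record} all the remaining candidates. Put a candidate $(B,S)$ in $\PP_j$
if $\dist(B,B')\le R_{j'}$ for every $j'\le j$ and every pair $(B',S')$ recorded in
stage $j'$ with $S'\subseteq S$.
\item If $2t_j\le\eps$ or $\PP_j$ is empty, stop and output a point with score $U_j$.
\end{enumerate}
\end{algorithm}

The set $A$ in Step~4 exists by Helly's theorem: if finitely many convex sets in
$\R^d$ have empty intersection, then so do some $d+1$ or fewer of them. Step~4
terminates because labels grow and have size at most $f$.

Step~5 is where growth is used. If a distant cell looks nearly optimal once some
agents in $S$ are ignored, then $(B,S)$ cannot be true.

\begin{claim}
\label{claim:upper}
Under (A1) and (A2), Algorithm~\ref{alg} outputs a point with score at most
$v^*+\eps$. The number of rounds is
\begin{enumerate}[label=(\alph*),nosep]
\item $O(\log(1/\eps))$ if $a_f=0$, and in particular if $p\le\gamma$;
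\item $O(\eps^{-a_f})$ if $a_f>0$;
\item $O(T_n(\eps))$ if $\beta\le2$ and $p>\beta$.
\end{enumerate}
\end{claim}

We first prove that the output is accurate, and then count the pairs.

\subsection{Accuracy}

\begin{lemma}
\label{lem:correct}
At the end of any stage $j$, either $U_j<v^*$, or $U_j\le v^*+2t_j$ and $\PP_j$
contains a true pair.
\end{lemma}
\begin{proof}
Suppose that $U_j\ge v^*$. The sequence $U_0,U_1,\dots$ is non-increasing, so by
induction Step~1 produces a true candidate.

By Lemma~\ref{lem:model}, only faulty agents enter $E$. Hence one of the $f+1$
repetitions in Step~3 adds no new agent. On the cell of the true candidate, every
non-faulty model is at most $v^*+t_j$ at $x^*$. So the minimum computed in that
repetition is at most $v^*+t_j$. This means that $n-f$ agents outside $E$ have model
value at most $v^*+t_j$ at the queried point. Each of them reports at most
$v^*+2t_j$, and thus $U_j\le v^*+2t_j$.

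Suppose that Step~4 deletes a true candidate $(B,S)$. Since $U_j\ge v^*$, the point
$x^*$ satisfies the inequality of every non-faulty agent. So $A$ contains an agent
$i\in F\setminus S$. Then $|S|<f$, and the true candidate $(B,S\cup\{i\})$ is added.
Hence some true candidate $(B,S)$ reaches Step~5.

Let $(B',S')$ be recorded in stage $j'\le j$, with $S'\subseteq S\subseteq F$. That
pair was feasible, so by Lemma~\ref{lem:model} some $y\in B'$ satisfies
\begin{align}
 h_1(y)\le U_{j'}+2t_{j'}\le v^*+4t_{j'}.
 \label{eq:near}
\end{align}
By (A2), $\dist(B,B')\le\norm{x^*-y}\le R_{j'}$. Therefore $(B,S)\in\PP_j$.
\end{proof}

\subsection{Number of rounds}

For $j\ge1$, each pair in $\PP_j$ originates from one pair in $\PP_{j-1}$, its
\emph{parent}. From parent to child, cells shrink and labels can only gain agents. We
count a pair among its own ancestors and descendants.

Give $(B,S)$ the weight $(d+1)^{f-|S|}$. Step~1 copies the total weight on a cell to
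each of its subcells, and Steps~4 and~5 do not increase it. Consequently,
\begin{align}
 \text{each cell of depth $j$ occurs in at most $(d+1)^f$ pairs of $\PP_j$.}
 \label{eq:mult}
\end{align}
In particular, $|\PP_0|=O(1)$ and each pair has $O(1)$ children.

\begin{lemma}
\label{lem:sharp}
If $p\le\gamma$, then $|\PP_j|=O(1)$.
\end{lemma}
\begin{proof}
Fix $j$. Let $D_s$ be the largest number of descendants in $\PP_j$ of any pair whose
label has at least $s$ agents, or $0$ if there is no such pair. Thus $D_{f+1}=0$.

Take a pair $\pi$ in a stage at most $j$, with label $S$ and $|S|\ge s$. Among its
descendants that still have label $S$, choose $(B',S)$ in the latest possible stage
$j'\le j$. By Step~5, every descendant of $\pi$ in $\PP_j$ has its cell within
distance $R_{j'}$ of $B'$. Since $p\le\gamma$, we have $R_{j'}=O(3^{-j'})$.

If $j'=j$, there are $O(1)$ such descendants by~\eqref{eq:mult}. If $j'<j$, they have
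$O(1)$ ancestors in $\PP_{j'+1}$ for the same reason. By the choice of $j'$, the
labels of these ancestors strictly contain $S$. Hence $D_s=O(1+D_{s+1})$, and so
$D_0=O(1)$.
\end{proof}

Now let $p>\gamma$, so that $\theta<1$ and $R_j=O(3^{-\theta j})$. Step~5, applied
with $j'=j$ and $S'=S$, shows that
\begin{align}
 \text{the cells in $\PP_j$ with any one label lie in a cube of side $O(3^{-\theta j})$.}
 \label{eq:confine}
\end{align}
Let $M_s(u)$ be one plus the number of pairs in $\PP_0,\dots,\PP_u$ whose labels have
fewer than $s$ agents. For $j\ge u$, call a pair in $\PP_j$ \emph{$(s,u)$-light} if
the label of its ancestor in $\PP_u$ has fewer than $s$ agents, and
\emph{$(s,u)$-heavy} otherwise. We use two facts.
\begin{enumerate}[label=(\roman*)]
\item The cells of the $(s,u)$-light pairs lie in at most $M_s(u)$ cells of depth $u$.
\item There is a family of $O(M_s(u))$ sets, each of size at least $s$, such that the
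label of every $(s,u)$-heavy pair contains one of them.
\end{enumerate}
Fact~(i) is immediate. For~(ii), consider the earliest ancestor of a heavy pair whose
label has at least $s$ agents. It belongs to $\PP_0$, or it is a child of a pair
counted by $M_s(u)$. There are $O(M_s(u))$ such ancestors, and their labels form the
family.

\begin{lemma}
\label{lem:M}
If $p>\gamma$, then $M_s(j)=O\bigl(3^{d(1-\theta^s)j}\bigr)$ for $0\le s\le f$.
\end{lemma}
\begin{proof}
We have $M_0(j)=1$. Assume the bound for $s$. We count the pairs in $\PP_j$ with
labels of size at most $s$, using $u=\lceil\theta j\rceil\le j$.

By~(i) and~\eqref{eq:mult}, there are $O(M_s(u)3^{d(j-u)})$ light pairs. A heavy pair
with a label of size at most $s$ must have one of the sets in~(ii) as its label.
By~\eqref{eq:mult} and~\eqref{eq:confine}, each label occurs in
$O(3^{d(1-\theta)j})$ pairs. The total is therefore
\[
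 O\bigl(M_s(u)\,3^{d(1-\theta)j}\bigr)
 =O\bigl(3^{d(1-\theta^s)\theta j+d(1-\theta)j}\bigr)
 =O\bigl(3^{d(1-\theta^{s+1})j}\bigr).
\]
The exponent is positive, so summing over the stages gives the bound for $s+1$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:upper}]
By Lemma~\ref{lem:correct}, either stopping condition implies $U_j\le v^*+\eps$.

Every executed stage $j$ has $3^{\gamma j}=O(1/\eps)$, so there are $O(\log(1/\eps))$
stages. Let $N_j$ be the number of cells of depth $j^\circ$ that contain the cell of
a pair in $\PP_j$. Stage $0$ takes $O(1)$ rounds. Since $(j+1)^\circ\le j^\circ+1$,
stage $j+1$ takes $O(1+N_j)$ rounds. If $p\le\gamma$, Lemma~\ref{lem:sharp} completes
the proof.

Let $p>\gamma$. Fix $k\in\{0,\dots,f\}$, and put
\[
 s=f-k,\qquad \tau=3^{-\gamma j},\qquad V=n^k\tau^{d/q}.
\]
We show that
\begin{align}
 N_j=O\bigl(\tau^{-d/\beta}\,V^{\theta^s}\bigr).
 \label{eq:N}
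\end{align}
There are only $3^{dj^\circ}=\Theta(\tau^{-d/\beta})$ cells of depth $j^\circ$, so we
may assume $V<1$. Let $u$ be the largest integer with $3^{-du}\ge V$. Since
$V\ge\tau^{d/\beta}\ge3^{-dj^\circ}$, we have $0\le u\le j^\circ$.
Lemma~\ref{lem:M} gives $M_s(u)=O(V^{\theta^s-1})$.

By~(i), the $(s,u)$-light pairs contribute at most
$M_s(u)3^{d(j^\circ-u)}=O(M_s(u)V\tau^{-d/\beta})$ to $N_j$. The label of a heavy
pair consists of a set from~(ii) and at most $k$ further agents, so there are
$O(n^kM_s(u))$ such labels. By~\eqref{eq:confine}, each label is confined to a cube
of side $O(\tau^{1/p})$. That cube meets
\[
 O\bigl((1+\tau^{1/p-1/\beta})^d\bigr)=O\bigl(\tau^{d/q-d/\beta}\bigr)
\]
cells of depth $j^\circ$. So the heavy pairs also contribute
$O(M_s(u)V\tau^{-d/\beta})$, and~\eqref{eq:N} follows.

For $k=0$, \eqref{eq:N} reads $N_j=O(\tau^{-a_f})$. Summing over the stages
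proves~(a) and~(b). In case~(c), we have $q=p>\beta$. For each $k$, the bound
in~\eqref{eq:N} then grows geometrically in $j$, and its sum is
$O(\eps^{-d/\beta}(n^k\eps^{d/p})^{\theta^{f-k}})$. Choosing the best $k$ proves~(c).
\end{proof}

\section{Matching lower bounds}
\label{sec:lower}

The idea is as follows. One agent can cover a region of radius $r$ with a hill of
height about $r^\gamma$. For $\beta>2$ the hill is a concave quadratic, which has
every order of smoothness; this is why $\gamma$ stops at $2$. Assumption (A2) allows
$h_1-v^*$ to stay at height $r^\gamma$ out to distance about $r^\theta$. We can
therefore fill a region of radius $r^\theta$ with hills belonging to different
agents, any one of whom may be lying. We nest this construction $f$ times, and hide a
narrow well under one of the innermost hills.

\begin{claim}
\label{claim:lower}
There are constants $C_0=C_0(d,\beta)$ and $C_1=C_1(d,\beta,\mu)$ with the following
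property. Let $f\ge1$, $p>\gamma$ and $L/\mu\ge C_0$. Suppose that, on every instance
satisfying (A1) and (A2), a randomized algorithm uses at most $T$ rounds and is
$\eps$-accurate with probability at least $1/2$. Then, for $\eps$ below a threshold
independent of $n$,
\begin{enumerate}[label=(\alph*),nosep]
\item $T=\Omega(\eps^{-a_f})$ if $n\ge C_1(f+1)\eps^{-d/\beta}$;
\item $T=\Omega(T_n(\eps))$ for every $n\ge2f+1$ if $\beta\le2$.
\end{enumerate}
\end{claim}

Some condition on $L/\mu$ is needed, since no instance exists when this ratio is too
small.

\begin{proof}
We construct instances satisfying (A1) and (A2) with constants $L_0$ and $\mu_0$ that
depend only on $d$ and $\beta$. The general case follows, with $C_0=L_0/\mu_0$, by
multiplying all costs and $\eps$ by $\mu/\mu_0$. In part~(a) we assume, before this
rescaling, that $n\ge8d(f+1)\eps^{-d/\beta}$.

\medskip\noindent\textbf{Scales.}
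The number of levels is $\lambda=f$ if $n\ge8f$, and $\lambda=0$ otherwise. Put
$\nu=(n/(8f))^{1/d}$ if $\beta\le2$, and $\nu=\infty$ if $\beta>2$. Among the numbers
$1,\frac13,\frac19,\dots$, let
\begin{itemize}[nosep]
\item $\sigma$ be the smallest with $\sigma^\beta>\eps$;
\item $r_0$ be the largest with $r_0\le\sigma^{\beta/q}$;
\item $r_{s+1}$ be the largest with $r_{s+1}\le\min\{r_s^\theta,\nu r_s\}$, for
$0\le s<\lambda$.
\end{itemize}
Set $r_{-1}=\sigma$. Then $r_{-1}\le r_0\le\dots\le r_\lambda$, and
$r_{s+1}^p\le r_s^\gamma$ for $0\le s<\lambda$.

\medskip\noindent\textbf{Possible minimizers.}
Let $o$ be the center of $X$, let $\kappa=1/(8d)$, and define
\[
 Z=\Bigl\{o+\sum_{s=0}^{\lambda}r_{s-1}w_s\;:\;w_s\in\Z^d,\ \
 r_{s-1}\norm{w_s}\le\kappa r_s/2\Bigr\}.
\]
For any such sum, $\norm{\sum_{s'\le s}r_{s'-1}w_{s'}}\le\kappa r_s$, by induction on
$s$. Indeed, the step is trivial if $w_s=0$. Otherwise $r_{s-1}\le\kappa r_s/2$, and
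the norm is at most $\kappa r_s/2+\kappa r_{s-1}\le\kappa r_s$.

The centers of the cells of side $r$ are the points of $o+r\Z^d$ in $X$. So each
$z\in Z$ is the center of a cell of side $\sigma$. It also lies in the interior of a
cell $B_s(z)$ of side $r_s$, within distance $\kappa r_s$ of that cell's center
$o+\sum_{s'>s}r_{s'-1}w_{s'}$. These cells are nested, and $B_\lambda(z)$ has center
$o$. The point $z$ determines all these centers, and hence all the $w_s$. Using
$2\lfloor y\rfloor+1\ge y$ for $y\ge0$, we obtain
\begin{align}
 |Z|\ge(\kappa/2)^{d(\lambda+1)}(r_\lambda/\sigma)^d.
 \label{eq:Z}
\end{align}

\noindent\textbf{Functions.}
Let $\chi(t)=\max\{t,0\}^2$ if $\beta\le2$, and $\chi(t)=t$ if $\beta>2$. The following
\emph{public} functions do not depend on $z$.
\begin{itemize}
\item The \emph{wall} $\norm{x-o}_2^\gamma-(r_\lambda/4)^\gamma$.
\item For each level $0\le s<\lambda$ and each cell of side $r_s$ with center $c$,
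the \emph{hill}
\[ r_s^\gamma\,\chi\bigl(\tfrac14-\norm{x-c}_2^2/r_s^2\bigr).\]
\item For each level $0\le s<\lambda$, each coordinate $k$ and each
$b\in r_s\Z\cap[0,1]$, the \emph{fence}
\[ r_s^\gamma\,\chi\bigl((\tfrac12-\kappa)^2-(x_k-b)^2/r_s^2\bigr).\]
\item Only if $\beta>2$: for each coordinate $k$ and each $b\in\sigma\Z\cap[0,1]$,
the \emph{fine fence} $\sigma^2/4-(x_k-b)^2$.
\end{itemize}
The one function that depends on $z$ is the \emph{well}
\[
 W_z(x)=\sigma^\beta\phi\Bigl(\frac{x-z}{\sigma}\Bigr),\qquad
 \phi(y)=1-\max\{0,\,1-\norm{2y}_2^\gamma\}^{m+2}.
\]
Since $\phi(y)\ge\min\{1,\norm{2y}_2^\gamma\}\ge\min\{1,\norm y^\beta\}$, we have
\begin{align}
 W_z(x)\ge\min\{\sigma^\beta,\norm{x-z}^\beta\}.
 \label{eq:well}
\end{align}
Also $W_z(z)=0$, and $W_z(x)=\sigma^\beta$ whenever $\norm{x-z}_2\ge\sigma/2$.

\medskip\noindent\textbf{Agents.}
If $\beta>2$, each public function is the cost of a separate agent. This uses at most
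$3d(f+1)\sigma^{-d}\le n/2$ agents.

If $\beta\le2$, one agent holds the wall, and one agent for each level holds the sum
of the fences of that level. Group the hills of level $s$ by their centers modulo
$r_{s+1}\Z^d$, and give the sum of each group to a separate agent. A level has
$(r_{s+1}/r_s)^d\le n/(8f)$ groups. So we use at most $1+f+n/8\le n/2$ agents if
$\lambda=f$, and one agent if $\lambda=0$.

In either case at least $\lceil n/2\rceil\ge f+1$ agents remain. In \emph{instance
$z$}, they all have cost $W_z$. The faulty agents are the $\lambda$ agents holding
the level-$s$ hill of $B_s(z)$, for $0\le s<\lambda$. Every agent, faulty or not,
reports the values of its assigned function.

\begin{lemma}
\label{lem:valid}
For each $z\in Z$, instance $z$ has $v^*=0$ and satisfies (A1) and (A2) with $x^*=z$,
with constants $L_0,\mu_0$ depending only on $d$ and $\beta$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:valid}]
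\emph{Smoothness.} If $\psi$ is $(\beta,L_0)$-smooth on $\R^d$ and $r\le1$, then so is
$r^\beta\psi((x-c)/r)$. The function $\norm y_2^\gamma$ is $\beta$-smooth on bounded
sets. For $\beta\ge2$ it is a polynomial. For $\beta<2$, its derivatives of order $m$
are smooth away from the origin and homogeneous of degree $\beta-m\in(0,1]$, and
hence H\"older with that exponent. This covers the wall. It also covers the well,
because $t\mapsto\max\{0,t\}^{m+2}$ is $C^{m+1}$ and $\phi$ is constant outside a
ball.

For $\beta>2$, the other functions are quadratics with bounded coefficients. For
$\beta\le2$, a sum of hills or fences has the form $r_s^\beta\psi(x/r_s)$, where
$\psi$ is a sum of translates of fixed bounded functions with bounded Lipschitz
gradients. At most $d$ summands are nonzero at any point. So $\psi$, its gradient and
the Lipschitz constant of its gradient are bounded in terms of $d$. Thus $\psi$ is
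$(\beta,L_0)$-smooth for a suitable $L_0$.

\emph{Optimal value.} The wall is negative at $z$, since
$\norm{z-o}_2\le r_\lambda/8$. The point $z$ is at distance at least $r_s/2$ from the
center of any cell of side $r_s$ other than $B_s(z)$. Moreover,
$|z_k-b|\ge(\frac12-\kappa)r_s$ for $b\in r_s\Z$, and $|z_k-b|\ge\sigma/2$ for
$b\in\sigma\Z$. So all fences, all fine fences and all hills of non-faulty agents are
at most $0$ at $z$. As $W_z\ge0=W_z(z)$, we get $v^*=h_1(z)=0$.

\emph{Growth.} Let $x\in X$ and $\rho=\norm{x-z}\le1$. There are three cases.

First, let $x\notin B_\lambda(z)$. Then $\norm{x-o}_2\ge r_\lambda/2$ and
$\rho\le2\norm{x-o}_2$. So the wall is at least
$(1-2^{-\gamma})\norm{x-o}_2^\gamma\ge(1-2^{-\gamma})2^{-\gamma}\rho^p$.

Second, let $x\in B_{s+1}(z)\setminus B_s(z)$ with $0\le s<\lambda$. Then $x$ lies in
a cell $B\subseteq B_{s+1}(z)$ of side $r_s$ with $B\ne B_s(z)$. The centers of $B$
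and $B_s(z)$ are not congruent modulo $r_{s+1}\Z^d$, so the level-$s$ hill of $B$
belongs to a non-faulty agent. Let $c$ be the center of $B$. If
$\norm{x-c}\le2\kappa r_s$, then $\norm{x-c}_2\le r_s/4$, and the argument of $\chi$
in that hill is at least $3/16\ge\kappa/2$. Otherwise $x$ is within
$(\frac12-2\kappa)r_s$ of a facet of $B$. The argument of $\chi$ in the fence along
that facet is then at least
\[
 (\tfrac12-\kappa)^2-(\tfrac12-2\kappa)^2=\kappa(1-3\kappa)\ge\kappa/2.
\]
Hills and fences are summed only when they are non-negative. In both subcases,
therefore,
\[
 h_1(x)\ge\tfrac{\kappa^2}{4}r_s^\gamma\ge\tfrac{\kappa^2}{4}r_{s+1}^p
 \ge\tfrac{\kappa^2}{4}\rho^p.
\]

Third, let $x\in B_0(z)$. If $p\ge\beta$, then $\rho^p\le r_0^p\le\sigma^\beta$ and
$\rho^p\le\rho^\beta$, so $W_z(x)\ge\rho^p$ by~\eqref{eq:well}. If $p<\beta$, then
$\beta>p>2$ and $r_0=\sigma$. In that case $z$ is the center of $B_0(z)$, and
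$\rho\le\sigma/2$. Some fine fence then has the value
$\sigma^2/4-(\sigma/2-\rho)^2=\rho(\sigma-\rho)\ge\rho^2\ge\rho^p$ at $x$.
\end{proof}

\noindent\textbf{Finding the well.}
Fix the random choices of the algorithm. Run it for at most $T$ rounds with the well
replaced by the constant $\sigma^\beta$. This run does not depend on $z$. The open
Euclidean balls of radius $\sigma/2$ around the points of $Z$ are disjoint. So at
most $T+1$ of them contain a query of this run or its output, if it has one. For
every other $z$, the algorithm behaves identically on instance $z$, and its output
satisfies $h_{f+1}(\widehat x)\ge\sigma^\beta>\eps$. Averaging over $z$ and the random
choices gives
\begin{align}
 T+1\ge|Z|/2.
 \label{eq:TZ}
\end{align}

It remains to estimate $|Z|$. We have $\sigma\le3\eps^{1/\beta}$ and
$r_0\ge\eps^{1/q}/3$. In part~(a), $\lambda=f$ and $\nu\sigma\ge1$, so
$r_{s+1}\ge r_s^\theta/3$. Hence $r_f\ge3^{-(f+1)}\eps^{\theta^f/q}$,
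and~\eqref{eq:Z} gives
\begin{align}
 |Z|\ge3^{-d}(\kappa/6)^{d(f+1)}\eps^{-a_f}.
 \label{eq:explicit}
\end{align}
Since $a_f>0$, this proves~(a).

In part~(b), $q=p$. Let $V_0=\eps^{d/p}$ and $V_{s+1}=\min\{V_s^\theta,nV_s\}$. The maps
$V\mapsto V^\theta$ and $V\mapsto nV$ are increasing, so $V_f$ is the smallest result
of applying any sequence of $f$ such maps to $V_0$. Because
$(nV)^\theta\le nV^\theta$, it is best to do all multiplications first. Thus
$T_n(\eps)=\eps^{-d/\beta}V_f$.

If $n\ge8f$, then $r_{s+1}^d\ge(8f\,3^d)^{-1}\min\{(r_s^d)^\theta,nr_s^d\}$, and so
$r_f^d=\Omega(V_f)$ by induction. If $n<8f$, then $V_f\le(8f)^fV_0=O(r_0^d)$. In both
cases \eqref{eq:Z} gives $|Z|=\Omega(T_n(\eps))$. Finally, $V_f\ge V_0$, so
$T_n(\eps)\ge\eps^{-d(1/\beta-1/p)}$ tends to infinity uniformly in $n$. Part~(b) now
follows from~\eqref{eq:TZ}.
\end{proof}

\noindent\textbf{Observation 1.}
The lower bound survives several relaxations of the problem. At least $n/2$ agents
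hold the well, so it applies even if the output may give up any number of non-faulty
agents less than $n/2$. It applies if agents also report derivatives up to order $m$,
since those of $W_z$ vanish outside its open ball. It also applies if the server may
send different points to different agents in a round. For this, give the well to only
$f+1$ agents and the zero function to its other holders. Then $T$ is replaced by
$(f+1)T$ in~\eqref{eq:TZ}.

\medskip\noindent\textbf{Observation 2.}
Without (A2), $O(\eps^{-d/\beta})+f$ rounds suffice: perform Steps~2 and~3 once, on
all cells of the first depth $j$ with $2t_j\le\eps$. When $p>\gamma$ and $n$ is large,
very few faults force nearly this many rounds despite (A2). Indeed, for
$f=\lceil\log_{1/\theta}\ln(1/\eps)\rceil$ we have $\eps^{d\theta^f/q}\ge e^{-d/q}$.
So \eqref{eq:TZ} and~\eqref{eq:explicit} give
$T\ge\eps^{-d/\beta}/\mathrm{polylog}(1/\eps)$.

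\section{Difficulty in using only the ranked value}
\label{sec:rank}

The query-based algorithms in~\cite{LV} use the reports only through the scores.
Algorithm~\ref{alg} also keeps track of who reported what, and this is necessary.

\begin{claim}
\label{claim:rank}
Let $f\ge1$ and $p\ge\gamma$, and let $L/\mu$ be sufficiently large in terms of $d$
and $\beta$. Suppose that a randomized algorithm sees only the scores, and is
$\eps$-accurate with probability at least $1/2$ under (A1) and (A2). Then it needs
$\Omega(\eps^{-d/\beta})$ rounds as $\eps\to0$, even in executions with no faulty
agent.
\end{claim}
\begin{proof}
Take $\sigma$ and $W_z$ as in Section~\ref{sec:lower}, and let $z$ range over the
centers of all $\sigma^{-d}$ cells of side $\sigma$. Let all agents be non-faulty,
with
\[
 Q_1(x)=W_z(x)+\norm{x-z}_2^\gamma,\qquad Q_2=\dots=Q_n=W_z.
\]
Then $v^*=0$ and $h_1(x)\ge\norm{x-z}^p$, so (A1) and (A2) hold after rescaling as
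before. Since $f\ge1$, the score at $x$ and $h_{f+1}(x)$ both equal $W_z(x)$. The
argument for~\eqref{eq:TZ} gives $T+1\ge\sigma^{-d}/2$.
\end{proof}

For $\beta=p=1$, this separates $\Omega(\eps^{-d})$ rounds for any method applied to
the ranked value, including DIRECT, from $O(\log(1/\eps))$ rounds for
Algorithm~\ref{alg}.

\section{Unknown parameters and multiple minimizers}
\label{sec:ext}

One attraction of DIRECT is that it needs no Lipschitz constant. We can also dispense
with the parameters, by running many copies of the algorithm side by side as
in~\cite{GVM}. The exponent then depends on the actual number of faults.

\begin{claim}
There is a deterministic algorithm that is given only $d$, $n$ and $f$, and has the
following property. Suppose that (A1) and (A2) hold, and that $f'\le f$ agents are
faulty. For each $\eta>0$, the lowest-scoring point queried so far is $\eps$-accurate
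from round $O(\eps^{-a_{f'}-\eta})$ onward. The constant may also depend on $\eta$.
\end{claim}
\begin{proof}
Enumerate all choices of a fault bound in $\{0,\dots,f\}$ and of positive rationals
$\beta',L',p',\mu'$. For the $k$-th choice, run a copy of Algorithm~\ref{alg} with
$\eps=0$ in the rounds numbered by odd multiples of $2^{k-1}$. Each copy uses only its
own rounds, and computes scores with its own fault bound. A copy that has stopped
leaves its rounds unused.

Distances in $X$ are at most $1$. So (A1) and (A2) remain true for parameters with
$m<\beta'\le\beta$, $L'\ge L$, $p'\ge p$ and $\mu'\le\mu$. The exponent
in~\eqref{eq:param} is continuous in $(\beta,p)$. Hence some copy has fault bound
$f'$, valid parameters, and exponent less than $a_{f'}+\eta$. This copy receives a
constant fraction of the rounds. By Claim~\ref{claim:upper}, within the stated time it
queries a point whose $(f'+1)$-th largest report is at most $v^*+\eps$. The $(f+1)$-th
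largest report in that round is no larger.
\end{proof}

Assumption (A2) forces a unique minimizer. For Lipschitz costs, it can be replaced by
a bound on the near-optimality dimension~\cite{BMSS,Munos}.

\begin{claim}
Let $\beta=1$ and $0<\alpha<d$. In place of (A2), suppose that the set
$\{x:h_1(x)\le v^*+4t_j\}$ meets at most $K3^{\alpha j}$ cells of depth $j$ for every
$j$, where $K$ and $\alpha$ are known. Then an $\eps$-accurate point can be found in
$O(\eps^{-\alpha_f})$ rounds, with a constant that also depends on $K$ and $\alpha$,
where
\[
 1-\frac{\alpha_f}{d}=\Bigl(1-\frac{\alpha}{d}\Bigr)^{f+1}.
\]
For $f\ge1$ and sufficiently large $K$, this is optimal in the worst case over $n$.
\end{claim}
\begin{proof}
Replace Step~5 by the following rule: put a candidate in $\PP_j$ if its label occurs
on at most $K3^{\alpha j}$ distinct candidate cells. Suppose that $U_j\ge v^*$.
By~\eqref{eq:near}, the cell of any feasible candidate with a label contained in $F$
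meets $\{h_1\le v^*+4t_j\}$. So a true pair survives, and Lemma~\ref{lem:correct}
still holds.

Put $\theta=1-\alpha/d$ and $p=1/\theta$, so that $a_f=\alpha_f$. Here $j^\circ=j$.
The count of rounds therefore uses~\eqref{eq:confine} only to bound the number of
cells of depth $j$ with a given label by $O(3^{d(1-\theta)j})=O(3^{\alpha j})$. The new
rule enforces this bound directly, which proves the first statement.

Finally, (A2) with this $p$ and $\mu=L/C_0$ implies the hypothesis for a suitable $K$.
So Claim~\ref{claim:lower}(a) gives the lower bound.
\end{proof}

\section{Summary}

We determined how Byzantine agents affect the speed of global min-max search under
smoothness and growth assumptions. When $p\le\min\{\beta,2\}$, logarithmically many
rounds suffice for any fixed number of faults. Otherwise, each fault multiplies the
saving in the exponent, relative to grid search, by $\min\{\beta,2\}/p$ in the worst
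case over $n$. For $\beta\le2$ we also found the optimal dependence on $n$. We have not
determined that dependence for $\beta>2$, or the optimal dependence of the constants
on $f$ and $d$.

\end{document}
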